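\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\def\E{{\mathbb E}\,}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\EE{{\mathcal E}}
\def\FF{{\mathcal F}}
\def\PP{{\mathcal P}}

\title{Extrema of multinomial assignment process\\ beyond the first order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the assignment process of an $n\times n$ matrix obtained by throwing $m$ balls uniformly into its cells. For all $m\ge1$ and $n\ge2$, its maximum and minimum are given by a variational formula up to an $L^1$ error $O((n+\sqrt m)\,n^{-1/10}\log^3 n)$. Evaluating the formula in each sparsity regime gives both expectations within $o(n+\sqrt{m/\log n})$. For $m\sim c\,n^2\log n$, the expected maximum contains a periodic term of order $n$. For $m\sim c\,n^{2-1/k}$ with integer $k\ge2$, we prove a conjecture of Lifshits and Mordant and identify its constant.
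\end{abstract}

\section{Introduction and main results}

\subsection{Random assignment problem}

Throw $m$ balls independently and uniformly into the cells of an $n\times n$ table, and let $X_{ij}$ count the balls in cell $(i,j)$. The \textit{multinomial assignment process} is the family
\[
   S(\sigma)=\sum_{i=1}^n X_{i\sigma(i)},
\]
indexed by the permutations $\sigma$ of $\{1,\dots,n\}$. We are interested in
\[
   M^+:=\max_\sigma S(\sigma),\qquad M^-:=\min_\sigma S(\sigma).
\]
Their behavior is governed by the mean content of a cell, $\lambda:=m/n^2$.

Most of the literature concerns i.i.d.\ continuous entries. Aldous \cite{Aldous} established the M\'ezard--Parisi limit $\pi^2/6$ for the minimum with exponential entries, and W\"astlund \cite{W} treated matchings whose cost distribution behaves like a power near zero. First-order asymptotics of the maximum for unbounded entries are due to Mordant and Segers \cite{MS}, Lifshits and Tadevosian \cite{LT}, and, for rectangular matrices, Moskalenko \cite{Mos}.

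For sparse random graphs, the size of a largest matching was found by Karp and Sipser \cite{KS}; see Bordenave, Lelarge and Salez \cite{BLS} for a theory including bipartite graphs. The weighted problem was studied by Gamarnik, Nowicki and Swirszcz \cite{GNS} and, for general atomless integrable weights, by Enriquez, Liu, M\'enard and Perchet \cite{ELMP}. Several assignment models with integer costs appear in Parviainen \cite{Parv}.

The multinomial model was introduced by Lifshits and Mordant \cite{LM}, whose paper is the closest to this one. They found $\E M^+$ up to a factor $1+o(1)$ in five zones of $\lambda$, and did the same for $\E M^-$ when $\lim\lambda/\log n>1$. Their main tool compares the optimum with the sum of row extrema and with a greedy permutation. These bounds do not match when $\lambda\sim c\,n^{-1/k}$, a case left in \cite{LM} as a conjecture. They also leave open the growth of the minimum when $\lambda\sim\log n$.

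Here we obtain one formula for all $m$, with an error smaller by a power of $n$ than the natural scale $n+\sqrt m$. It settles the conjecture, describes the minimum for $\lambda\sim\log n$ within $o(n)$, and supplies further terms in the quasi-Gaussian, critical and quasi-Poissonian zones of \cite{LM}.

The proof replaces the rows, one after another, by independent rewards attached to the columns. The upper bound is an interpolation of the type introduced by Guerra \cite{Guerra} and Franz and Leone \cite{FL}. For the lower bound, the interpolation path is chosen as it goes along, an idea found in Barbier and Macris \cite{BM} and related to the Hamilton--Jacobi approach of Mourrat \cite{Mourrat}. In our case the path is a Markov chain, and the combinatorial input is an inequality of Shapley \cite{Shapley}. No uniqueness of an optimal permutation or of a distributional fixed point is needed, so ties between the entries cause no difficulty.

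\subsection{A motivating example}

The coding problem of \cite{LM} shows why further terms matter. Take two independent uniform words of length $m$ over $n$ letters. Then $M^+$ is the largest number of positions at which they can be made to agree by renaming the letters of the first word.

Suppose instead that each letter of the second word is a correctly renamed copy with probability $\theta$, and is uniform noise otherwise. The true renaming then gives $m/n+\theta m(1-1/n)$ agreements on average. For $m\gg n^2\log n$, the known relation $\E M^+\sim m/n$ does not tell how large $\theta$ must be to exceed the level reached by chance. Theorem~\ref{t:gauss} below shows that the two levels cross at $\theta\sim\sqrt{2\log n/m}$.

\subsection{Results}

We begin with the general formula and then go through the zones of \cite{LM}, from dense matrices to sparse ones. In asymptotic statements, $m=m(n)\ge1$ and $n\to\infty$. Throughout, $\xi$ is a Poisson variable with mean $\lambda$, $\mu$ is an integer median of $\xi$, and $\gamma$ is Euler's constant.

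\subsubsection*{A formula for all zones}

Let $\eta(q):=1-q+q\log q$ for $0\le q\le1$. For a non-increasing summable sequence $\Lambda=(\Lambda_j)_{j\ge1}$ of non-negative numbers, define
\begin{equation}\label{Phi}
   \Phi(\Lambda):=\inf_U\ \sum_{j\ge1}
   \Big[\eta\big(\P(U<j)\big)+1-\exp\big(-\E\Lambda_{j+U}\big)\Big],
\end{equation}
where $U$ ranges over random variables with values in $\Z_+=\{0,1,\dots\}$. Put
\[
   \Lambda^+_j:=n\,\P(\xi\ge\mu+j),\qquad \Lambda^-_j:=n\,\P(\xi\le\mu-j).
\]

\begin{thm}\label{t:main}
There is an absolute constant $C$ such that, for all $n\ge2$, $m\ge1$ and either choice of sign,
\[
   \E\Big|M^\pm-n\big(\mu\pm\Phi(\Lambda^\pm)\big)\Big|
   \le C\,(1+\sqrt\lambda)\,n^{9/10}\log^3 n .
\]
\end{thm}

The other theorems come from evaluating $\Phi(\Lambda^\pm)$. They are stated for expectations, but hold equally for $M^\pm$ with the errors measured in $L^1$.

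\subsubsection*{Quasi-Gaussian zone}

Let $I(H):=H\log H-H+1$. The equation
\begin{equation}\label{H}
   \lambda\, I(H)=\log n
\end{equation}
has one root $H_+>1$ and, if $\lambda>\log n$, one root $H_-\in(0,1)$. Write $h_\pm:=|\log H_\pm|$.

\begin{thm}\label{t:gauss}
If $\lambda/\log n\to\infty$, then $h_\pm\sim\sqrt{2\log n/\lambda}$ and
\[
   \E M^\pm=\frac mn\,H_\pm\ \pm\ \frac n{h_\pm}
   \Big(2\gamma-1-\tfrac12\log(4\pi\log n)+o(1)\Big).
\]
If moreover $\lambda/\log^3n\to\infty$, then
\[
   \E M^\pm=\frac mn\pm\sqrt m\left(\sqrt{2\log n}
   -\frac{\log(4\pi\log n)+2-4\gamma+o(1)}{2\sqrt{2\log n}}\right).
\]
\end{thm}

The leading term $m/n$ is the result of \cite{LM}. The constant $2\gamma-1$ corresponds to the one known in physics from the large-dimension expansion of the M\'ezard--Parisi solution, see \cite{HBM}.

\subsubsection*{Critical zone}

When $\lambda$ has order $\log n$, the integrality of the entries affects the term of order $n$. For $h,x>0$ and $z\in\R$, set
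\begin{align*}
   \psi_h(x)&:=\sum_{j\ge1}\big(1-\exp(-xe^{-hj})\big)-\sum_{j\le0}\exp(-xe^{-hj}),\\
   \Psi_h(z)&:=\inf_{y>0}\,\sup_{x>0}
      \Big[\psi_h(x)+\psi_h(y)-\frac{xy}{h}\,e^{-h(z+1)}\Big].
\end{align*}
We evaluate $\Psi_{h_\pm}$ at the points
\[
   z_\pm:=\pm\lambda H_\pm-\frac{\log(2\pi\lambda H_\pm h_\pm^2)}{2h_\pm}.
\]

\begin{thm}\label{t:critical}
Let $\lambda/\log n\to c<\infty$, with $c>0$ for the maximum and $c>1$ for the minimum. Then
\[
   \E M^\pm=\pm\, n\,\Psi_{h_\pm}(z_\pm)
   +O\left(\frac{n\,(\log\log n)^2}{\log n}\right).
\]
For every $h>0$,
\begin{equation}\label{omega}
   \Psi_h(z)=z+\frac{2\gamma-1}{h}+\omega_h(z),
\end{equation}
where $\omega_h$ is continuous, has period $1$, and is not constant.
\end{thm}

Thus the term of order $n\log n$ found in \cite{LM} is followed by $\mp\, n\log\log n/(2h_\pm)$ and then by an oscillating term of order $n$. Oscillations are classical for the maximum of a single discrete sample; see Janson \cite{Janson}, whose use of rounded Gumbel variables we borrow.

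For $c\le1$, the minimum is described by the function
\begin{equation}\label{nu}
   \nu(d):=\min_{0\le q\le1}\big[\,2-q+q\log q-e^{-dq}\,\big],\qquad d\ge0.
\end{equation}
This is the Karp--Sipser function, the limiting proportion of vertices covered by a largest matching in a random bipartite graph of mean degree $d$ \cite{KS,BLS}. We use only its definition \eqref{nu}.

\begin{thm}\label{t:min}
If $\limsup\lambda/\log n\le1$, then
\[
   \E M^-=n\sum_{0\le j<\mu}\Big(1-\nu\big(n\,\P(\xi\le j)\big)\Big)+o(n).
\]
In particular, if $\lambda=\log n+k\log\log n+x+o(1)$ with fixed $k\in\Z_+$ and $x\in\R$, then
\[
   \lim\frac{\E M^-}{n}=k+1-\nu\big(e^{-x}/k!\big).
\]
\end{thm}

\subsubsection*{Quasi-Poissonian zone}

The next result needs no lower bound on $\lambda$.

\begin{thm}\label{t:poisson}
If $\lambda/\log n\to0$, then
\[
   \E M^+=n\sum_{j\ge1}\nu\big(n\,\P(\xi\ge j)\big)+o(n).
\]
\end{thm}

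When also $\lambda=n^{o(1)}$, the ratio $\E M^+/n$ tends to infinity, and \cite{LM} gives its equivalent $\log n/\log(\lambda^{-1}\log n)$. Theorem~\ref{t:poisson} determines this ratio within an additive $o(1)$.

\subsubsection*{Rather sparse matrices}

For $\lambda\sim c\,n^{-1/k}$ with integer $k\ge2$, it was conjectured in \cite{LM} that $\E M^+\sim(k-\kappa)n$ for some $\kappa\in[0,1]$ determined by $k$ and $c$. We confirm this, and also cover $k=1$, that is, $m\sim cn$.

\begin{thm}\label{t:sparse}
Let $k\ge1$ be an integer, $c>0$, and $\lambda\sim c\,n^{-1/k}$. Then
\[
   \E M^+=(k-\kappa)\,n\,(1+o(1)),\qquad
   \kappa=1-\nu\big(c^k/k!\big)\in(0,1).
\]
\end{thm}

\begin{rem}{\rm
For $d\le e$, the function minimized in \eqref{nu} is convex, and $\nu(d)=2-2q-dq^2$, where $q=e^{-dq}$. For instance, $m\sim n^{3/2}$ gives $\E M^+/n\to1.3456\ldots$
}\end{rem}

\begin{rem}{\rm
Our errors are additive. They do not replace the two results of \cite{LM} in which the extremum is $o(n)$: the relation $\E M^+\sim m$ for $1\ll m\ll n$, and the vanishing of $M^-$ with high probability for $\limsup\lambda/\log n<1$. The exponent $9/10$ in Theorem~\ref{t:main} is not claimed to be optimal.
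}\end{rem}

\section{Proofs}

The letter $C$ denotes constants that may change from line to line; they are absolute unless stated otherwise. For a square matrix $W$, let $M(W):=\max_\sigma\sum_iW_{i\sigma(i)}$. The sum in \eqref{Phi} is denoted by $\PP(\Lambda,U)$, or by $\PP(\Lambda,\rho)$ if $U$ has law $\rho$. The function $\eta$ is convex, decreases from $1$ to $0$, and satisfies
\begin{equation}\label{dual}
   1-e^{-x}\le\eta(q)+qx\qquad(x\ge0),\quad\text{with equality for }q=e^{-x}.
\end{equation}
For an integer $\ell$ and a non-increasing sequence $T$ that is summable at $+\infty$, put
\[
   \Phi_\ell(T):=\ell+\Phi\big((T_{\ell+j})_{j\ge1}\big).
\]
For $d\ge1$, let $\varepsilon(d):=(1+\log d)^2/d$. Note that $\varepsilon(d)\le Cd^{-1/2}$.
\medskip

\begin{proof}[Proof of Theorem \ref{t:main}]
We reduce the theorem to two lemmas, which are proved afterwards.

\begin{lem}\label{l:Phi}
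{\rm(a)} $\Phi(\Lambda)-\Phi(\Lambda')\le\sum_j(\Lambda_j-\Lambda'_j)_+$. In particular, $\Phi$ is monotone.

{\rm(b)} If $T_\ell\ge1$, then $0\le\Phi_\ell(T)-\Phi_{\ell-1}(T)\le\varepsilon(T_\ell)$.
\end{lem}

\begin{lem}\label{l:iid}
Let $n\ge2$, $K\ge1$, and let $W$ be an $n\times n$ matrix with i.i.d.\ entries in $\{0,\dots,K\}$. With $\Lambda_j:=n\,\P(W_{11}\ge j)$,
\[
   \E|M(W)-n\Phi(\Lambda)|\le CKn^{9/10}\log^2n.
\]
\end{lem}

{\bf Poissonization.}
We use a standard monotonicity argument, cf.\ \cite[Chapter~5]{MU}. Let $M_k^\pm$ be the extrema after $k$ balls of an infinite sequence have been thrown. They are non-decreasing in $k$. If $N$ is an independent Poisson variable with mean $m$, then for every real $a$,
\begin{align*}
   \P(N\ge m)\,\E(M_m^\pm-a)_+&\le\E(M_N^\pm-a)_+,\\
   \P(N\le m)\,\E(a-M_m^\pm)_+&\le\E(a-M_N^\pm)_+.
\end{align*}
Both probabilities are bounded away from zero uniformly in $m$, so it suffices to treat $M_N^\pm$. After $N$ throws, the entries are independent copies of $\xi$. Hence $M_N^\pm=n\mu\pm M(Y)$, where the $Y_{ij}$ are independent copies of $\pm(\xi-\mu)$.
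\medskip

{\bf Truncation.}
Let $b:=1+\sqrt\lambda$ and $K:=\lceil2b\log n\rceil$. We have $|\mu-\lambda|\le\sqrt\lambda$ and $\E e^{\pm(\xi-\lambda)/b}\le e^{\lambda/b^2}\le e$. Thus $\E e^{|Y_{11}|/b}\le C$, and
\[
   \E(|Y_{11}|-K)_+\le Cb\,n^{-2}.
\]
The matrix $W_{ij}:=K+\max(-K,\min(Y_{ij},K))$ therefore satisfies
\[
   \E|M(Y)+nK-M(W)|\le Cb.
\]
Let $T_j:=n\,\P(Y_{11}\ge j)$ for $j\in\Z$. The sequence associated with $W$ is $\Lambda_j=T_{j-K}\mathbf 1_{\{j\le2K\}}$. By Lemma~\ref{l:Phi}(a),
\[
   |\Phi(\Lambda)-K-\Phi_{-K}(T)|\le\sum_{j>K}T_j\le Cb/n.
\]
Since $n/2\le T_j\le n$ for $j\le0$, Lemma~\ref{l:Phi}(b) gives
\[
   |\Phi_{-K}(T)-\Phi_0(T)|\le CK(\log^2n)/n.
\]
Finally, $\Phi_0(T)=\Phi(\Lambda^\pm)$. Lemma~\ref{l:iid}, with $2K$ in place of $K$, completes the proof.
\end{proof}
\medskip

\begin{proof}[Proof of Lemma \ref{l:Phi}]
For every $U$,
\[
   \PP(\Lambda,U)-\PP(\Lambda',U)
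   \le\E\sum_{j\ge1}(\Lambda_{j+U}-\Lambda'_{j+U})_+
   \le\sum_{j\ge1}(\Lambda_j-\Lambda'_j)_+,
\]
which proves (a).

For (b), put $\Lambda_j:=T_{\ell-1+j}$, $\Lambda'_j:=\Lambda_{j+1}$ and $d:=\Lambda_1$. The difference to be estimated is $1+\Phi(\Lambda')-\Phi(\Lambda)$. It belongs to $[0,1]$, because
\begin{equation}\label{shift}
   \PP(\Lambda,U)=\PP(\Lambda',U)+1-\exp(-\E\Lambda_{1+U}).
\end{equation}
This suffices for $1\le d\le e$, where $\varepsilon(d)\ge1$.

Let $d>e$ and $\theta:=(\log d)/d$. If $\P(U=0)\ge\theta$, then \eqref{shift} gives $\PP(\Lambda,U)\ge\Phi(\Lambda')+1-1/d$. Otherwise, take $U':=(U-1)_+$. For $j\ge1$ we have $\P(U'<j)=\P(U<j+1)$ and $\Lambda_{j+U}\ge\Lambda'_{j+U'}$. Consequently,
\[
   \PP(\Lambda,U)\ge\PP(\Lambda',U')+\eta(\theta)
   \ge\Phi(\Lambda')+1-\theta(1+\log d).
\]
In both cases, $\PP(\Lambda,U)\ge\Phi(\Lambda')+1-\varepsilon(d)$.
\end{proof}
\medskip

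\begin{proof}[Proof of Lemma \ref{l:iid}]
Changing one row changes $M(W)$ by at most $K$. By the Efron--Stein inequality, $\E|M(W)-\E M(W)|\le K\sqrt n$, so only the expectation has to be found. Put $d:=n^{1/10}$. Until the last step, assume that
\begin{equation}\label{sparse}
   \Lambda_1\le d.
\end{equation}

{\bf An auxiliary model.}
Call $y=(y_u)_{u\ge1}$ a \textit{field} if it is non-increasing and vanishes for $u>K$. Take $n$ columns and $i\ge0$ rows filled with independent copies of $W_{11}$. Give each column $j$ an additional private row, which can be matched only to $j$, with weight $R_j\in\{0,\dots,K\}$ distributed according to
\[
   \P(R_j<u)=e^{-y_u},\qquad u\ge1.
\]
All weights are independent, and $\FF$ is the $\sigma$-field they generate. Let $Z$ be the largest weight of a matching, not necessarily perfect, and let $F(i,y):=\E Z$. Then
\begin{equation}\label{ends}
   F(n,0)=\E M(W),\qquad F(0,y)=n\sum_{u\ge1}(1-e^{-y_u}).
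\end{equation}
Let $Z_J$ be the optimum after deleting the columns of a set $J$, and define
\[
   D_j:=Z-Z_{\{j\}}\in\Z_+,\qquad
   x_u:=\frac1n\sum_{j=1}^n\Lambda_{u+D_j},\quad u\ge1.
\]
The sequence $(x_u)$ is a random field.

We need the following consequence of Shapley's inequality \cite{Shapley}:
\begin{equation}\label{shapley}
   Z_J\le Z-\sum_{j\in J}D_j.
\end{equation}
To check it, let $j\notin J$ and consider the symmetric difference of optimal matchings for $Z$ and $Z_{J\cup\{j\}}$. The component of $j$ is an alternating path starting at $j$, possibly with no edges. It enters every further column through the second matching, so it avoids $J$. Exchanging the matchings along this path gives one matching avoiding $j$ and another avoiding $J$. Hence $Z+Z_{J\cup\{j\}}\le Z_{\{j\}}+Z_J$, and \eqref{shapley} follows by induction.
\medskip

{\bf Adding a row.}
A new row $(w_j)$ increases $Z$ by $\max_j(w_j-D_j)_+$. Given $\FF$, this increase has mean
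\[
   \sum_{u=1}^K\Big(1-\prod_{j=1}^n\big(1-\Lambda_{u+D_j}/n\big)\Big).
\]
For $p_j\in[0,1]$, we have $0\le e^{-\sum p_j}-\prod(1-p_j)\le\sum p_j^2$. Together with \eqref{sparse}, this yields
\begin{equation}\label{row}
   0\le F(i+1,y)-F(i,y)-\E\sum_u(1-e^{-x_u})\le Kd^2/n.
\end{equation}

{\bf Increasing the field.}
For a law $\rho$ on $\Z_+$, put
\[
   q_u(\rho):=\sum_{s<u}\rho_s,\qquad
   \EE(\rho):=\sum_{u\ge1}\eta(q_u(\rho)),\qquad
   \Lambda^\rho_u:=\sum_s\rho_s\Lambda_{u+s}.
\]
We write $\Lambda^s$ when $\rho$ is the point mass at $s$. To pass from $y$ to $y+\alpha\Lambda^\rho$, where $\alpha>0$, replace each $R_j$ by $\max(R_j,R'_j)$, with independent $R'_j$ corresponding to the field $\alpha\Lambda^\rho$. By \eqref{shapley}, the new optimum satisfies
\[
   Z'=\max_J\Big(Z_J+\sum_{j\in J}R'_j\Big)\le Z+\sum_j(R'_j-D_j)_+,
\]
with equality if at most one $R'_j$ is non-zero. It follows that
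\begin{equation}\label{field}
   \E[Z'-Z\mid\FF]\le\alpha\sum_j\sum_{u\ge1}\Lambda^\rho_{u+D_j}
   =\alpha n\sum_uq_u(\rho)\,x_u.
\end{equation}
For fixed $n$ and $K$, the two sides of this inequality differ by $O(\alpha^2)$ as $\alpha\to0$. Thus the derivative of $F(i,\cdot)$ in the direction $\Lambda^\rho$ equals $n\,\E\sum_uq_u(\rho)x_u$.
\medskip

{\bf Upper bound.}
Fix $\rho$. Let $N_t$ be Poisson with mean $nt$, and set
\[
   f(t):=\E F\big(N_t,(1-t)\Lambda^\rho\big),\qquad0\le t\le1.
\]
Each $F(i,y)$ is a polynomial in the $e^{-y_u}$. Since $0\le Z\le nK$, these functions and their derivatives are bounded uniformly in $i$, and we may differentiate $f$ term by term. By \eqref{row}, the derivative just computed, and \eqref{dual},
\[
   f'(t)\le n\,\E\sum_u\big(1-e^{-x_u}-q_u(\rho)x_u\big)+Kd^2
   \le n\,\EE(\rho)+Kd^2.
\]
Here $(x_u)$ refers to the model with $N_t$ rows and field $(1-t)\Lambda^\rho$. By \eqref{ends}, $f(0)+n\,\EE(\rho)=n\,\PP(\Lambda,\rho)$. Moreover, $|f(1)-F(n,0)|\le K\,\E|N_1-n|\le K\sqrt n$. Integrating and taking the infimum over $\rho$, we obtain
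\begin{equation}\label{upper}
   \E M(W)\le n\Phi(\Lambda)+Kd^2+K\sqrt n.
\end{equation}

{\bf Lower bound.}
Let $\alpha:=n^{-2/5}$, $g:=\lceil K/n\rceil$, and $\mathcal G:=\{0,g,2g,\dots,ng\}$.
\smallskip

Step 1. Fix $i<n$ and a field $y$. For $s\in\mathcal G$, let $V_s$ be the left-hand side of \eqref{field} for the point mass at $s$, and put
\[
   \Delta_s:=\E V_s=F(i,y+\alpha\Lambda^s)-F(i,y),\qquad
   \zeta:=\max_{s\in\mathcal G}(\Delta_s-V_s).
\]
The variable $V_s$ is a function of at most $2n$ independent rows, counting the private ones. Changing one row changes it by at most $2K$. The bounded differences estimate \cite{McD} gives $\E e^{\tau(\Delta_s-V_s)}\le e^{\tau^2nK^2}$ for all $\tau>0$. Summing over $s$, applying Jensen's inequality and optimizing in $\tau$, we get
\[
   \E\zeta\le2K\sqrt{n\log(n+1)}.
\]
Since $q_u(\rho)$ is linear in $\rho$, \eqref{field} implies, simultaneously for all laws $\rho$ on $\mathcal G$,
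\begin{equation}\label{simul}
   \sum_uq_u(\rho)\,x_u\ge\frac1{\alpha n}\Big(\sum_s\rho_s\Delta_s-\zeta\Big).
\end{equation}

Step 2. Given $\FF$, there is a law $\rho^*$ on $\{0,\dots,K\}$ with $q_u(\rho^*)=e^{-x_u}$. Let $\rho$ be its image under rounding up to $\mathcal G$. Then
\[
   q_{u-g+1}(\rho^*)\le q_u(\rho)\le q_u(\rho^*),
\]
so $\EE(\rho)\le\EE(\rho^*)+g-1\le\EE(\rho^*)+K/n$. By the equality case of \eqref{dual},
\[
   \sum_u(1-e^{-x_u})\ge\EE(\rho)+\sum_uq_u(\rho)\,x_u-K/n.
\]
Apply \eqref{simul}, bound the terms depending on $\rho$ by their minimum over all laws on $\mathcal G$, and take expectations. In view of \eqref{row},
\begin{equation}\label{onestep}
\begin{split}
   F(i+1,y)\ge{}&\min_\rho\Big\{\EE(\rho)+F(i,y)
      +\frac1{\alpha n}\sum_{s\in\mathcal G}\rho_s\Delta_s\Big\}\\
      &-CKn^{-1/10}\sqrt{\log n}.
\end{split}
\end{equation}
The minimum is deterministic and is attained, by compactness.
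\smallskip

Step 3. Define random fields $y^{(n)}=0,y^{(n-1)},\dots,y^{(0)}$ as follows. Given $y^{(i+1)}=y$, let $\rho^{(i)}$ be a minimizer in \eqref{onestep} for the pair $(i,y)$. For each $s\in\mathcal G$, set $y^{(i)}=y+\alpha\Lambda^s$ with probability $\rho^{(i)}_s/(\alpha n)$. With the remaining probability, set $y^{(i)}=y$. This is legitimate because $\alpha n\ge1$.

The minimum in \eqref{onestep} now equals $\EE(\rho^{(i)})+\E[F(i,y^{(i)})\mid y^{(i+1)}]$. Iterating gives
\begin{equation}\label{iterate}
   F(n,0)\ge\E\Big[F(0,y^{(0)})+\sum_{i=0}^{n-1}\EE(\rho^{(i)})\Big]
   -CKn^{9/10}\sqrt{\log n}.
\end{equation}
Let $\bar\rho:=n^{-1}\sum_i\rho^{(i)}$. By convexity, $\sum_i\EE(\rho^{(i)})\ge n\,\EE(\bar\rho)$. For each $u\le K$,
\[
   y^{(0)}_u-\Lambda^{\bar\rho}_u
   =\sum_{i=0}^{n-1}\Big(y^{(i)}_u-y^{(i+1)}_u-\frac1n\Lambda^{\rho^{(i)}}_u\Big).
\]
Read in the order of decreasing $i$, the summands are martingale differences with variances at most $(\alpha d)^2/(\alpha n)$. Hence
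\[
   \E|y^{(0)}_u-\Lambda^{\bar\rho}_u|\le d\sqrt\alpha=n^{-1/10}.
\]
By \eqref{ends}, the expectation in \eqref{iterate} is therefore at least $n\,\E\PP(\Lambda,\bar\rho)-Kn^{9/10}$. Since $\PP(\Lambda,\bar\rho)\ge\Phi(\Lambda)$, we conclude that
\begin{equation}\label{lower}
   \E M(W)\ge n\Phi(\Lambda)-CKn^{9/10}\sqrt{\log n}.
\end{equation}

{\bf Removing assumption \eqref{sparse}.}
Put $\Lambda_0:=n$, $\ell:=\max\{j\ge0:\Lambda_j>d\}$, and $W'_{ij}:=(W_{ij}-\ell)_+$. Then $\ell\le K$, and $W'$ satisfies \eqref{sparse}.

Take an optimal matching for $W'$ consisting of positive cells. Extend it to an inclusion-maximal matching among the cells with $W_{ij}\ge\ell$, and let $n-r$ be the resulting size. Then
\[
   M(W')+\ell(n-r)\le M(W)\le M(W')+\ell n.
\]
The unused rows and columns form an $r\times r$ submatrix with all entries below $\ell$. For $r_0:=\lceil3n(\log n)/d\rceil$, a union bound gives
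\[
   \P(r\ge r_0)\le n^{2r_0}e^{-dr_0^2/n}\le1/n.
\]
Thus $\E r\le r_0+1$. Applying \eqref{upper} and \eqref{lower} to $W'$, we obtain
\[
   |\E M(W)-n\Phi_\ell(\Lambda)|\le CKn^{9/10}\log n.
\]
By Lemma~\ref{l:Phi}(b), $0\le\Phi_\ell(\Lambda)-\Phi(\Lambda)\le K(1+\log n)^2/d$, which finishes the proof.
\end{proof}
\medskip

\begin{proof}[Proof of Theorems \ref{t:gauss} and \ref{t:critical}]
In both zones, the relevant part of the Poisson tail is nearly geometric. The next two lemmas, proved afterwards, deal with exactly geometric tails. We take \eqref{omega} as the definition of $\omega_h$.

\begin{lem}\label{l:omega}
For every $h>0$, the function $\omega_h$ is $1$-periodic, $h$-Lipschitz and non-constant. For $h\le1$, we have $|\omega_h|\le Ch^{-1/2}e^{-\pi^2/h}$.
\end{lem}

\begin{lem}\label{l:geom}
Let $h>0$, $z\in\R$, and
\[
   \Theta_j(z):=\sum_{i\ge j}he^{h(z-i)}=\frac{h\,e^{h(z-j)}}{1-e^{-h}},\qquad j\in\Z.
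\]
For every integer $\ell\le z$,
\[
   0\le\Phi_\ell(\Theta(z))-\Psi_h(z)\le C(1+h^{-1})\,e^{-h(z-\ell)/2}.
\]
\end{lem}

Fix a sign and drop it from $H_\pm,h_\pm,z_\pm$. Assume only that $\lambda\ge c_0\log n$, where $c_0>0$ for the maximum and $c_0>1$ for the minimum. Constants may now depend on $c_0$. With $L:=\log\log n$ and $\delta:=L^2/\log n$, we claim that
\begin{equation}\label{claim}
   \pm\mu+\Phi(\Lambda^\pm)=\Psi_h(z)+O(\delta/h).
\end{equation}

{\bf Comparison with a geometric tail.}
By \eqref{H}, $H$ stays in a compact subset of $(0,\infty)$. Hence $h\le C$ and $I(H)\asymp h^2$. With $t:=\lambda H$, we have, for large $n$,
\[
   th^2\asymp\lambda h^2\asymp\log n,\qquad|z\mp t|\le L/h,\qquad L/h\ge1.
\]
Put $p_j:=n\,\P(\pm\xi=j)$ and $T_j:=\sum_{i\ge j}p_i$. The left-hand side of \eqref{claim} is $\Phi_{\pm\mu}(T)$.

For integers $k$ with $|k-t|\le7L/h$, Stirling's and Taylor's formulas give
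\begin{align*}
   \P(\xi=k)&=(2\pi t)^{-1/2}\exp\big(-\lambda I(k/\lambda)+O(\delta)\big),\\
   \lambda I(k/\lambda)&=\log n+(k-t)\log H+O(\delta),
\end{align*}
because $1/t$, $|k-t|/t$ and $(k-t)^2/t$ are all $O(\delta)$. By the definition of $z$, it follows that
\begin{equation}\label{local}
   p_j=h\,e^{h(z-j)+O(\delta)}\qquad\text{for }|j-z|\le6L/h.
\end{equation}
The ratio of consecutive Poisson probabilities shows that $p_{j+1}\le e^{-h}p_j$ for $j\ge\pm t$. So the upper estimate in \eqref{local} extends to all $j\ge z-6L/h$.

Let $\ell:=\lfloor z-4L/h\rfloor$ and $\ell':=\lfloor z+2L/h\rfloor$. For $j\le\ell'$, the indices $i>z+6L/h$ contribute at most a fraction $e^{-4L}$ of the sum defining $\Theta_j(z)$. Summing the estimates for $p_i$, we find that, with $\tau:=C\delta/h$,
\[
   \Theta_j(z-\tau)\,\mathbf 1_{\{j\le\ell'\}}\le T_j\le\Theta_j(z+\tau),
   \qquad j\ge\ell.
\]
Also $\sum_{j>\ell'}\Theta_j(z-\tau)\le Ce^{-2L}/h$. Lemmas~\ref{l:Phi}(a) and~\ref{l:geom} now give
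\[
   \Psi_h(z-\tau)-Ce^{-2L}/h\le\Phi_\ell(T)\le\Psi_h(z+\tau)+Ce^{-2L}/h.
\]
By Lemma~\ref{l:omega}, $\Psi_h$ is $(1+h)$-Lipschitz. Hence $\Phi_\ell(T)=\Psi_h(z)+O(\delta/h)$.

It remains to move from level $\ell$ to level $\pm\mu$. Their distance is at most
\[
   |t-\lambda|+\sqrt\lambda+6L/h\le C(\log n)/h.
\]
For $j\le\max(\ell,\pm\mu)$, we have $T_j\ge\min(T_\ell,n/2)\ge\frac12\log^4n$. By Lemma~\ref{l:Phi}(b), each step costs at most $C/\log^2n$. This proves \eqref{claim}.
\medskip

{\bf Conclusion.}
The error in Theorem~\ref{t:main} is $O(h^{-1}n^{9/10}\log^4n)$, so
\[
   \E M^\pm=\pm\,n\Psi_h(z)+O(n\delta/h).
\]
In the critical zone, $h$ is bounded away from zero. Together with Lemma~\ref{l:omega}, this proves Theorem~\ref{t:critical}.

In the quasi-Gaussian zone, $u:=\sqrt{2\log n/\lambda}\to0$, and \eqref{H} gives
\[
   H=1\pm u+O(u^2),\qquad h=u+O(u^2).
\]
Thus $\lambda Hh^2\sim2\log n$, while $\omega_h\to0$ uniformly by Lemma~\ref{l:omega}. The first formula of Theorem~\ref{t:gauss} follows. If $\lambda/\log^3n\to\infty$, then $u\log n\to0$. Consequently, $\lambda H=\lambda\pm\lambda u+o(1/u)$ and $L/h=L/u+o(1/u)$. Since $n\lambda u=\sqrt{2m\log n}$ and $n/u=\sqrt{m/(2\log n)}$, we obtain the second formula.
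\end{proof}
\medskip

\begin{proof}[Proof of Lemma \ref{l:omega}]
Let $G$ have the Gumbel law $\P(G\le v)=\exp(-e^{-v})$. Then
\[
   \psi_h(e^{ha})=\E\lfloor a+G/h\rfloor=a+\frac\gamma h-\frac12+r(a),
\]
where $r(a):=\frac12-\E\{a+G/h\}$ and the braces denote the fractional part. Substituting $y=e^{ha}$ and $x=e^{h(z+1-a+s)}$ in the definition of $\Psi_h$, we get
\begin{equation}\label{infconv}
   \omega_h(z)=\inf_a\,[r(a)+\tilde r(z-a)],\qquad
   \tilde r(w):=\sup_s\,[r(w+s)-\chi(s)].
\end{equation}
Here $\chi(s):=(e^{hs}-1-hs)/h$ is non-negative, vanishes at $0$, and tends to infinity as $|s|\to\infty$. Since $r$ is $1$-periodic, so are $\tilde r$ and $\omega_h$. Also $|\omega_h|\le2\sup|r|$.

Differentiating the series for $\psi_h$ gives $1+r'(a)=\sum_{j\in\Z}\varphi(a-j)$, where $\varphi(v):=h\exp(hv-e^{hv})$ is a probability density of total variation $2h/e$. The sum differs from $\int\varphi$ by at most this variation. Hence $r$ is $h$-Lipschitz, and by \eqref{infconv} so are $\tilde r$ and $\omega_h$.

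The function $r$ has mean zero, and its Fourier coefficient of order $l\ne0$ is
\[
   \frac{\E e^{2\pi ilG/h}}{2\pi il}=\frac{\Gamma(1-2\pi il/h)}{2\pi il}.
\]
The identity $|\Gamma(1+iv)|^2=\pi v/\sinh(\pi v)$ gives the stated bound for $h\le1$. It also shows that, for every $h$, these coefficients are non-zero and decay exponentially. So $r$ is real analytic and non-constant.

Suppose that $\omega_h$ is constant. By \eqref{infconv}, its value is $\min r+\min\tilde r$, and every real number is the sum of a minimizer of $r$ and a minimizer of $\tilde r$. Modulo $1$, there are only finitely many minimizers of $r$. The closed set of minimizers of $\tilde r$ must therefore contain an open interval.

Take $w$ in this interval, and let $s$ attain the supremum defining $\tilde r(w)$. For small $|v|$,
\[
   r(w+s)-\chi(s-v)\le\tilde r(w+v)=\tilde r(w)=r(w+s)-\chi(s).
\]
Thus $\chi'(s)=0$, so $s=0$ and $r(w)=\tilde r(w)$. This makes $r$ constant on an interval, a contradiction.
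\end{proof}
\medskip

\begin{proof}[Proof of Lemma \ref{l:geom}]
Put $B:=he^{h(z+1)}$. Let $U$ take values in $\Z_+$, and let $q_j:=\P(U<j)$. The identity $e^{-hU}=(e^h-1)\sum_{j>U}e^{-hj}$ gives
\begin{equation}\label{y}
   \E\Theta_{j+U}(z)=y\,e^{-hj},\qquad\text{where }y=B\sum_{i\ge1}q_ie^{-hi}.
\end{equation}

{\bf Lower bound.}
For every $x>0$, \eqref{dual} yields
\[
   \sum_{j\ge1}\eta(q_j)\ge\sum_{j\ge1}\big(1-\exp(-xe^{-hj})\big)-\frac{xy}B
   \ge\psi_h(x)-\frac{xy}B.
\]
The other terms in \eqref{Phi} sum to at least $\psi_h(y)$. Hence $\Phi_0(\Theta(z))\ge\Psi_h(z)$ for all $z$. The bound for general $\ell$ follows from
\[
   \Phi_\ell(\Theta(z))=\ell+\Phi_0(\Theta(z-\ell)),\qquad
   \Psi_h(z)=\ell+\Psi_h(z-\ell).
\]

{\bf Upper bound.}
Now fix any $y>0$. The function
\[
   \psi_h'(x)=\sum_{j\in\Z}e^{-hj}\exp(-xe^{-hj})
\]
is positive and continuous, and $\psi_h'(e^hx)=e^{-h}\psi_h'(x)$. We can therefore choose $x$ with $B\psi_h'(x)=y$. Put $Q_j:=\exp(-xe^{-hj})$.

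For an integer $N\ge1$, test $\Phi_0(\Theta(z+2N))$ with the variable $U$ defined by $\P(U<j)=Q_{j-N}$ for $j\ge1$. The corresponding coefficient in \eqref{y} is
\[
   Be^{2hN}\sum_{i\ge1}Q_{i-N}e^{-hi}\le Be^{hN}\psi_h'(x)=ye^{hN}.
\]
Consequently,
\[
   \Phi_{-2N}(\Theta(z))\le-2N+\sum_{j>-N}\Big[\eta(Q_j)+1-\exp(-ye^{-hj})\Big].
\]
As $N\to\infty$, the right-hand side tends to
\[
   \psi_h(x)-x\psi_h'(x)+\psi_h(y)=\psi_h(x)+\psi_h(y)-xy/B.
\]
Since $y$ is arbitrary, $\limsup_N\Phi_{-2N}(\Theta(z))\le\Psi_h(z)$. For $j\le\ell\le z$, we have $\Theta_j(z)\ge e^{h(z-j)}\ge1$. Lemma~\ref{l:Phi}(b) then gives
\[
   \Phi_\ell(\Theta(z))-\Psi_h(z)\le C\sum_{j\le\ell}e^{-h(z-j)/2}
   \le C(1+h^{-1})\,e^{-h(z-\ell)/2}.\qedhere
\]
\end{proof}
\medskip

\begin{proof}[Proof of Theorem \ref{t:min}]
When consecutive terms of $\Lambda$ are far apart, each level contributes separately to $\Phi(\Lambda)$. The following lemma, proved below, makes this precise.

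\begin{lem}\label{l:sep}
We have $0\le\nu(d)\le\min(1,d)$, and $1-\nu(d)\le\varepsilon(d)$ for $d\ge1$. Moreover, let $A\ge4$, $B\ge\sqrt A$ and $N\in\Z_+$. If $\Lambda_j\ge B$ for $j\le N$, and $\Lambda_{j+1}\le\Lambda_j/A$ for $j>N$, then
\[
   \Big|\Phi(\Lambda)-\sum_{j\ge1}\nu(\Lambda_j)\Big|\le C\big(NB^{-1/2}+A^{-1/4}\big).
\]
\end{lem}

Fix $A\ge4$ and let $i_0:=\lfloor\lambda/A\rfloor$. Termwise comparison gives
\[
   \P(\xi\le i-1)\le\frac i\lambda\,\P(\xi\le i)\le\frac1A\,\P(\xi\le i),
   \qquad0\le i\le i_0.
\]
Using $i!\le i^i$, $\lambda\le(1+o(1))\log n$ and $\log A>1$, we also get, for large $n$,
\[
   n\,\P(\xi=i_0)\ge n\,e^{-\lambda}A^{\lambda/A-1}\ge n^{1/A}.
\]
Thus Lemma~\ref{l:sep} applies to $\Lambda^-$ with $B=n^{1/A}$ and $N=(\mu-i_0)_+=O(\log n)$. Letting $n\to\infty$ and then $A\to\infty$, we obtain
\[
   \Phi(\Lambda^-)=\sum_{0\le j<\mu}\nu\big(n\,\P(\xi\le j)\big)+o(1).
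\]
The first assertion now follows from Theorem~\ref{t:main}.

If $\lambda=\log n+k\log\log n+x+o(1)$, then for each fixed $j$,
\[
   n\,\P(\xi\le j)\sim e^{-x}(\log n)^{j-k}/j!.
\]
Consider the sum in the theorem. Its terms with $j<k$ tend to $1$. The term with $j=k$ tends to $1-\nu(e^{-x}/k!)$, since $\nu$ is continuous. The next two terms tend to $0$. Each of the remaining $O(\log n)$ terms is $O((\log n)^{-3/2})$. This proves the second assertion.
\end{proof}
\medskip

\begin{proof}[Proof of Lemma \ref{l:sep}]
For $\Lambda=(d,0,0,\dots)$, it is optimal in \eqref{Phi} to take $U\le1$. Hence $\nu(d)=\Phi(d,0,0,\dots)$. The bounds on $\nu$ follow from \eqref{nu} and Lemma~\ref{l:Phi}(b).

Let $k$ be the first index with $\Lambda_k<\sqrt A$, so that $k>N$. Put
\[
   a:=\sum_{j<k}\varepsilon(\Lambda_j),\qquad b:=\sum_{j>k}\Lambda_j.
\]
By Lemma~\ref{l:Phi},
\[
   0\le\Phi_{k-1}(\Lambda)-\Phi(\Lambda)\le a,\qquad
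   0\le\Phi_{k-1}(\Lambda)-\big(k-1+\nu(\Lambda_k)\big)\le b.
\]
So $\Phi(\Lambda)$ belongs to the interval $k-1+\nu(\Lambda_k)+[-a,b]$. By the bounds on $\nu$, so does $\sum_j\nu(\Lambda_j)$.

The geometric decay after $N$ gives $b\le2A^{-1/2}$. It also gives $\Lambda_j\ge A^{k-j-1/2}$ for $N<j<k$, whence $a\le C(NB^{-1/2}+A^{-1/4})$.
\end{proof}
\medskip

\begin{proof}[Proof of Theorem \ref{t:poisson}]
Fix $A\ge4$ and let $i_0:=\lfloor A\lambda\rfloor$. For $i\ge i_0$,
\[
   \P(\xi\ge i+1)\le\frac\lambda{i+1}\,\P(\xi\ge i)\le\frac1A\,\P(\xi\ge i).
\]
Since $\lambda=o(\log n)$, for large $n$ we have
\[
   n\,\P(\xi=i_0)\ge n\,e^{-\lambda}A^{-A\lambda}\ge\sqrt n.
\]
Apply Lemma~\ref{l:sep} to $\Lambda^+$ with $B=\sqrt n$ and $N=(i_0-\mu)_+$. Letting $n\to\infty$ and then $A\to\infty$ gives
\[
   \Phi(\Lambda^+)=\sum_{j>\mu}\nu\big(n\,\P(\xi\ge j)\big)+o(1).
\]
For $1\le j\le\mu$, we have $n\,\P(\xi\ge j)\ge n/2$. The corresponding terms therefore sum to $\mu+O(\mu n^{-1/2})=\mu+o(1)$. Theorem~\ref{t:main} completes the proof.
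\end{proof}
\medskip

\begin{proof}[Proof of Theorem \ref{t:sparse}]
For fixed $j\ge1$, we have $n\,\P(\xi\ge j)\sim n\lambda^j/j!$. This tends to infinity for $j<k$, and to $d:=c^k/k!$ for $j=k$. Furthermore,
\[
   \sum_{j>k}\nu\big(n\,\P(\xi\ge j)\big)\le n\sum_{j>k}\frac{\lambda^j}{j!}=O(n^{-1/k}).
\]
By Theorem~\ref{t:poisson}, $\E M^+/n\to k-1+\nu(d)$. The continuous function minimized in \eqref{nu} is strictly positive on $[0,1]$ and equals $1-e^{-d}$ at $q=1$. Hence $0<\nu(d)<1$.
\end{proof}

\end{document}
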